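# Matching the Optimal Histogram in One Pass: Memory versus Extra Buckets

Claude

*Autonomous unpublished manuscript*

## Abstract

A histogram is easier to construct if it may use more buckets than the one it is compared with. Jagadish et al. showed that, with $\ell$ extra buckets, the sum squared error of the best $B$-bucket histogram on $N$ frequencies can be matched without any loss by working on chunks of $N/\ell$ frequencies. We ask how much memory this guarantee needs when the frequencies are polynomially bounded integers that are read once, in order.

For $3\le B\le N/4$ and $2\le \ell\le B$, we show that the answer is $\min\{N,\,B^{3/2}/\sqrt{\ell}\}$ bits, up to factors polylogarithmic in $N$. The lower bound holds for randomized algorithms that report only the bucket boundaries, and a deterministic algorithm attains it. With no extra bucket, $\Omega(N)$ bits are needed. With exactly one, the lower bound still applies and $B^2\,\mathrm{polylog}\,N$ bits suffice; we leave this gap open.

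## 1 Introduction

A database system would like to build a histogram during a single scan, in little more memory than the histogram itself occupies. It would also like the result to be as accurate as the optimal histogram. These goals are usually reconciled by accepting a slightly larger error.

Jagadish, Koudas, Muthukrishnan, Poosala, Sevcik and Suel [JKM+98, Theorem 2] proposed a different compromise. Their CHUNK algorithm returns $B+\ell$ buckets whose error is *no larger* than that of the best $B$ buckets. We call such a histogram *lossless*. The extra buckets pay for cutting the data into $\ell$ chunks, which can be handled one at a time. Unless $\ell$ is large, however, a chunk is still a sizable part of the input. This raises two questions:

(1) Must the memory needed for a lossless histogram grow polynomially with the length of the data?

(2) If not, can it be brought down to the size of the histogram?

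**Our Contributions.** With a small positive number of extra buckets, the answer to both questions is no. Table 1 gives the bounds. They concern the sum squared error, a single ordered pass, and $3\le B\le N/4$. The frequencies are integers in $[1,U]$ with $16N^2\le U\le N^{O(1)}$, and a tilde hides factors polylogarithmic in $NU$.

| Extra buckets | Lower bound (randomized) | Upper bound (deterministic) |
|---|---|---|
| $\ell=0$ | $\Omega(N)$ | $\tilde O(N)$ |
| $\ell=1$ | $\tilde\Omega(\min\{N,B^{3/2}\})$ | $\tilde O(\min\{N,B^2\})$ |
| $2\le\ell\le B$ | $\tilde\Omega(\min\{N,B^{3/2}/\sqrt\ell\})$ | $\tilde O(\min\{N,B^{3/2}/\sqrt\ell\})$ |

Table 1: Bits of memory needed for a lossless histogram.

In Section 4, we prove the lower bounds. Our main result is a construction that hides about $\sqrt{B/\ell}$ almost disjoint histograms, each with $\Theta(B)$ buckets, in one prefix of the data. The rest of the data can force the algorithm to reproduce nearly all of any one of them.

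In Section 5, we show that this bound is tight for $\ell\ge2$. Instead of separating chunks, the extra buckets pay for the error of a small summary of each chunk. Section 6 lists what remains open.

## 2 Related Work

The optimal histogram can be computed by dynamic programming in $O(N^2B)$ time [JKM+98], and $O(N)$ words suffice for this [Guh05]. Guha, Koudas and Shim [GKS01] gave a one-pass $(1+\epsilon)$-approximation in $O(B^2\epsilon^{-1}\log N)$ words. Later algorithms use memory nearly linear in $B$ for fixed $\epsilon$ [GIMS02, Guh05, Guh09]. Acharya et al. [ADH+15] relax both the error and the number of buckets. Such guarantees do not yield lossless histograms in small space. On the vector $1,2,1,2,\dots$, doubling $B$ improves the optimum by a factor of only $1+O(B/N)$, so one would need $\epsilon=O(B/N)$.

Guha [Guh09] proved one-pass lower bounds for histogram algorithms that must also estimate the error of each bucket. Chen, Indyk and Wagner [CIW22] proved a lower bound that tolerates extra buckets, for a support-aware $L_1$ error and streams of unordered updates. We know of no earlier lossless one-pass algorithm with memory polynomial in $B$ and $\log N$, and of no earlier lower bound for $\ell\ge1$ that is superlinear in $B$.

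Several of our tools are borrowed. Steering a boundary by the choice of a suffix appears in [KK14], for a different partitioning objective. Merging summaries along a binary tree goes back to [BS80]. Rigaill [Rig15] treats the cost of a partial histogram as a function of the value of its last bucket. Lemma 7 adapts the approximation of convex bodies in [Dud74, BI75]. Lemma 9 adapts the penalty and path-swapping method of [AST94] to costs that lack the Monge property.

## 3 Definitions and Problem Formulation

The input is a vector $f_1,\dots,f_N$ of integers in $[1,U]$. We write $(a,b]$ for $\{a+1,\dots,b\}$. For an interval $I$, let $AVG(I)$ be the mean of its entries, and let $SSE(I)=\sum_{t\in I}(f_t-AVG(I))^2$.

A *histogram* is a set $H\subseteq\{1,\dots,N-1\}$ of *cuts*, where cut $c$ separates entry $c$ from entry $c+1$. It has $|H|+1$ buckets, and its error $E(H)$ is the sum of their SSEs. Let $OPT_B$ be the least error attainable with at most $B$ buckets.

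**Definition 1 (Lossless histogram problem):** *Given $N,U,B,\ell$, read $f_1,\dots,f_N$ once, in order, and then output a histogram with at most $B+\ell$ buckets and error at most $OPT_B$.*

A randomized algorithm must succeed with probability at least $2/3$ on every input. Our lower bounds count only the bits retained after each entry; time and random bits are free. Our upper bounds include scratch space. Logarithms are binary, and $\mathrm h$ denotes the binary entropy function.

**Lemma 1** *Let $Q=(a,b]$ and $\sigma(c)=\sum_{a<t\le c}(f_t-AVG(Q))$. Cutting $Q$ at $c$ lowers the error by*
$$\sigma(c)^2\left(\frac1{c-a}+\frac1{b-c}\right).$$
*This gain is either zero or at least $N^{-3}$.*

**Proof.** Replacing $AVG(Q)$ by $AVG(I)$ on a part $I$ saves $|I|(AVG(I)-AVG(Q))^2$. For each of the two parts, this equals $\sigma(c)^2/|I|$. The last claim holds because $\sigma(c)$ is a multiple of $1/|Q|$. ∎

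## 4 Lower Bounds

Throughout this section, $3\le B\le N/4$ and $U\ge16N^2$. We begin with two lemmas. The first gives the error of every histogram on a perturbed linear ramp. The second lets a suffix decide how many buckets the ramp receives.

**Lemma 2** *Let $f_t=2t-1+\eta+e_t-e_{t-1}$ for $1\le t\le n$. Up to a term that does not depend on the partition, the error of a partition of $(0,n]$ is the sum over its buckets $(a,b]$ of*
$$\phi(a,b)=\frac{d^3}{3}+2d(e_a+e_b)-\frac{(e_b-e_a)^2}{d},\qquad d=b-a.$$

**Proof.** A shift does not change the SSE, so let $\eta=0$. The entries of $(a,b]$ sum to $d(a+b)+e_b-e_a$. Hence
$$SSE((a,b])=\sum_{a<t\le b}f_t^2-d(a+b)^2-2(a+b)(e_b-e_a)-\frac{(e_b-e_a)^2}{d}.$$
Now substitute
$$d(a+b)^2=\tfrac43(b^3-a^3)-\tfrac13d^3,\qquad (a+b)(e_b-e_a)=2(be_b-ae_a)-d(e_a+e_b).$$
Summed over the buckets, all terms other than $\phi$ telescope. ∎

**Lemma 3** *Let $f_1,\dots,f_n\in[1,4N]$, where $n\le N/2$, and let $1\le p<B$. Complete the vector with $B-p$ nonempty constant runs whose values alternate between $8N^2$ and $16N^2$. Then every lossless histogram has a cut at $n$. It divides $(0,n]$ into at most $p+\ell$ buckets, whose error is at most that of any $p$-bucket partition of $(0,n]$.*

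**Proof.** A $p$-bucket partition of $(0,n]$ extends to a $B$-bucket histogram with the same error, and this error is at most $4N^3$. A bucket with two entries that differ by at least $4N^2$ has SSE at least $8N^4$. A lossless histogram therefore has a cut before each of the runs. ∎

### 4.1 No Extra Buckets

The case $\ell=0$ shows the method in its simplest form.

**Theorem 1** *For $\ell=0$, the lossless histogram problem requires $\Omega(N)$ bits.*

**Proof.** Let $n_0=\lfloor N/4\rfloor$. For each even $m\in[n_0/2,n_0-2]$, draw a uniform bit $x_m$, and put $e_m=x_m$ and $e_{m+1}=1-x_m$. Let all other $e_t$ be zero, and let $\eta=1$. Give the algorithm the first $n_0$ entries of this ramp.

To recover $x_m$, continue the ramp to length $n=2m+1$ and apply Lemma 3 with $p=2$. This continuation does not depend on the bits. By Lemma 2, a cut at $c$ costs
$$\frac{n^3}{12}+n\Big(c-\frac n2\Big)^2+e_c\Big(2n-\frac1c-\frac1{n-c}\Big),$$
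while using no cut costs $n^3/3$. The unique optimum is $c=m+x_m$.

By Fano's inequality, each $x_m$ thus has entropy at most $\mathrm h(1/3)<1$ given the memory after $n_0$ entries and the random bits. There are $N/16-O(1)$ independent bits $x_m$, and the theorem follows. ∎

### 4.2 Hiding Many Histograms

An extra bucket defeats this argument, since the algorithm can cut at both $m$ and $m+1$. We must force it to get many boundaries right at once. On a ramp, the number of buckets determines their ideal width. We will make cuts cheap along several arithmetic progressions, one for each width. The difficulty is that the algorithm might remember a few of these positions and reuse them for many widths. Random offsets rule this out.

Let $1\le\ell\le B$ and
$$Z=\min\{\sqrt{B/\ell},\;N/(2B)\}.$$
Assume for now that $Z$ exceeds a sufficiently large absolute constant. Put
$$k=\lceil\log Z\rceil,\quad R=\lfloor Z/k\rfloor,\quad T=\lfloor R/k\rfloor,\quad M=(B-3)R,\quad n=k(M+1).$$
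Then $n\le ZB\le N/2$ and $k^2\le B$.

A *stride* is an integer $r$ with $R<r\le R+T$. Given an offset $o_r$ for each stride, let
$$G_r=\{m\in\{1,\dots,M\}: m\equiv o_r \pmod r\},\qquad G=\bigcup_r G_r.$$
Let $V_r$ consist of the elements of $G_r$ that lie in no other $G_{r'}$. Call $m$ an *$r$-stray* if $m\notin G_r$ but $m,m+r,\dots,m+(k-1)r$ all lie in $G$. A stride $r$ is *good* if $|G_r\setminus V_r|$ plus the number of $r$-strays is at most $4B/k$.

**Lemma 4** *For some choice of offsets, at least $T/2$ strides are good.*

**Proof.** Choose the offsets independently and uniformly. The expectation of $|G_r\setminus V_r|$ is at most $MT/R^2\le B/k$.

None of the $k$ terms that define an $r$-stray lies in $G_r$. Nor can two of them lie in the same $G_{r'}$. Otherwise $r'$ would divide $ir$, and hence $i|r'-r|$, for some $0<i<k$, whereas $0<i|r'-r|<kT\le R$. The terms therefore lie in $k$ different progressions. For a given $m$, this has probability at most $(T/R)^k\le k^{-k}\le1/(Rk)$. So the expected number of $r$-strays is also at most $B/k$.

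For some choice of offsets, the total of both counts over all strides is at most $2TB/k$. At least half of the strides are then good. ∎

Fix such offsets. For each $m\in G$, draw an independent uniform bit $x_m$, and call the position $km+x_m$ the *mark* of $m$. Put $e_t=0$ if $t$ is a mark or $t\in\{0,n\}$, and $e_t=k^2$ otherwise. The hard prefix is the ramp of Lemma 2 with $\eta=k^2$. Its entries lie in $[1,4N]$.

To *query* a stride $r$, append the suffix of Lemma 3 with $p=|G_r|+1<B$. This suffix does not depend on the bits. For each $m\in V_r$, guess that $x_m=1$ if and only if the output has a cut at $km+1$.

**Lemma 5** *If $r$ is good and the output is lossless, then at most $94B/k$ guesses are wrong.*

**Proof.** Let $D=kr$. Since $D\le2Z$, we have $\ell D^2\le4B$. Define the *excess* of a bucket $(a,b]$ of length $d$ by
$$\psi=\phi(a,b)-D^2d+\tfrac23D^3=\frac{(d-D)^2(d+2D)}3+2d(e_a+e_b)-\frac{(e_b-e_a)^2}d .$$
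We claim that
$$\psi\ge \tfrac12D(d-D)^2\ \text{ for all } d,\qquad \psi\ge d(e_a+e_b)\ \text{ for } d\ge k. \tag{1}$$
If $d\ge k$, then $(e_b-e_a)^2/d\le k^2(e_a+e_b)/d\le d(e_a+e_b)$, which gives both bounds. If $d<k$, then $(e_b-e_a)^2/d\le k^4\le D^3/24\le D(d-D)^2/6$, which gives the first.

*The output has small excess.* Consider the $p$-bucket partition of $(0,n]$ that cuts at the marks of $G_r$. All its endpoints have $e_t=0$. Its inner buckets have $|d-D|\le1$, and so excess at most $2D$. Its two outer buckets have $d\le D+1$, and so excess at most $\frac23D^3$.

Suppose the output divides $(0,n]$ into $q$ buckets. By Lemmas 2 and 3, $q\le p+\ell\le2B$, and their sum of $\phi$ is at most that of the partition above. Bucket lengths sum to $n$ in both partitions, so the output satisfies
$$\sum\psi\le2DB+\tfrac43D^3+\tfrac23\ell D^3\le 2DB+2\ell D^3\le10DB. \tag{2}$$
By (1), $\sum(d-D)^2\le20B$. The Cauchy–Schwarz inequality gives $|n-qD|\le\sqrt{40}\,B$, and hence $q\ge M/r-7B/k$.

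*Most buckets join two marks at the right distance.* Call a bucket *regular* if its endpoints are the marks of $m$ and $m+r$ for some $m$. The first and last buckets are irregular. Consider any other irregular bucket. If $|d-D|\ge k/2$, then $\psi\ge Dk^2/8$ by (1). If $|d-D|<k/2$, its endpoints cannot both be marks, so $\psi\ge dk^2\ge Dk^2/8$. By (2), at most $80B/k^2+2\le82B/k^2$ buckets are irregular.

*Most of these marks belong to $V_r$.* At least $q-82B/k$ buckets begin a run of $k$ consecutive regular buckets. The left endpoint of such a bucket is the mark of an element of $G_r$ or of an $r$-stray. Since $r$ is good, at least $M/r-93B/k$ elements $m\in V_r$ have their mark at the left end of a regular bucket.

For each such $m$, position $km+1$ is a cut if $x_m=1$, and it lies strictly inside that bucket if $x_m=0$. So the guess is right. Finally, $|V_r|\le M/r+1$. ∎

### 4.3 The Memory Bound

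We now drop the assumption that $Z$ is large.

**Theorem 2** *Let $3\le B\le N/4$, $1\le\ell\le B$ and $U\ge16N^2$. Every randomized algorithm for the lossless histogram problem uses*
$$\Omega\!\left(\frac{\min\{N,\;B^{3/2}/\sqrt\ell\}}{\log^2(2B/\ell)}\right)\ \text{bits.}$$

**Proof.** Suppose the algorithm uses $s$ bits. It suffices to show that $s=\Omega(BZ/\log^2(2Z))$.

First let $Z$ be large. Let $W$ consist of the memory after the hard prefix together with the algorithm's random bits. For a good stride $r$, let $X_r=(x_m)_{m\in V_r}$. Its length is
$$|V_r|\ge M/r-1-4B/k\ge B/2.$$
The guesses for $r$ are a function of $W$. By Lemma 5, with probability at least $2/3$, at most a fraction $188/k$ of them are wrong. Conditioning on whether this happens, the entropy of $X_r$ given $W$ is at most
$$1+\tfrac13|V_r|+\mathrm h(188/k)\,|V_r|\le\tfrac12|V_r|.$$
The sets $V_r$ are disjoint, and the hidden bits are independent of the algorithm's random bits. Subadditivity of entropy now gives
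$$s\ge\sum_{r\text{ good}}\tfrac12|V_r|\ge TB/8=\Omega(BZ/\log^2Z).$$

If $Z$ is bounded, we need only $s=\Omega(B)$. Consider the $\binom{N-1}{B-1}$ vectors made of $B$ runs with values $1,2,1,\dots$. Each has $OPT_B=0$, so a lossless output contains all $B-1$ changes of value. One output therefore serves at most $\binom{2B-1}{B-1}$ of these vectors. Fixing the best random bits gives
$$2^s\ge\tfrac23\binom{N-1}{B-1}\Big/\binom{2B-1}{B-1}\ge\tfrac23\,2^{B-1}.\qquad∎$$

## 5 A Matching Algorithm

The algorithm rests on the following observation. If extra cuts gain little, then the buckets of a good histogram are nearly flat, and such a histogram can be approximated closely from a small summary. The error of the summary can be made smaller than the gain, whatever the size of the gain.

We may assume that $N=2^L$. Otherwise, pad the vector with a run of value $3NU$ and increase $B$ by one. As in Lemma 3, a lossless histogram must separate the padding from the data.

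### 5.1 Flat Histograms

A *block* of height $h$ is an interval $(j2^h,(j+1)2^h]$. The *pieces* of an interval $Q$ are the maximal blocks inside it, and they partition $Q$. The sibling of a piece $I$ is not contained in $Q$, so fewer than $|I|$ entries separate $I$ from one end of $Q$. It follows that $Q$ has at most two pieces of each height, and at most $2L$ in all.

**Definition 2** *A histogram is $g$-flat if $|I|(AVG(I)-AVG(Q))^2\le g$ for every bucket $Q$ and every piece $I$ of $Q$.*

**Lemma 6** *For every integer $m\ge1$ and every $\lambda\ge0$, there are a number $\theta\ge\lambda$ and a $12L\theta$-flat histogram $H$ with at most $B-1+m$ cuts such that*
$$E(H)+\lambda\big(|H|-(B-1+m)\big)\le OPT_B-m\theta.$$
*Moreover, either $\theta=\lambda$ or $N^{-3}\le12L\theta\le NU^2$.*

**Proof.** For a bucket $Q=(a,b]$, define
$$\rho(Q)=\sum_I|I|(AVG(I)-AVG(Q))^2=SSE(Q)-\sum_I SSE(I),$$
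where $I$ ranges over the pieces of $Q$. We cut only between pieces. Such a cut leaves the set of pieces unchanged, so the values of $\rho$ on the two parts sum to $\rho(Q)$ minus the gain.

Let $\delta$ be the largest gain of such a cut in $Q$, or zero if there is none. By Lemma 1, $\sigma(c)^2\le\delta\min\{c-a,b-c\}$ at every endpoint $c$ of a piece. The endpoints of a piece $I$ lie within $|I|$ and $2|I|$ of an end of $Q$. Thus
$$|I|\cdot|AVG(I)-AVG(Q)|\le(1+\sqrt2)\sqrt{\delta|I|}.$$
Each term of $\rho(Q)$ is therefore at most $6\delta$, and $\delta\le\rho(Q)\le12L\delta$. In particular, $\rho(Q)$ is zero or lies in $[N^{-3},NU^2]$.

Start from an optimal histogram. While the largest $\rho$ exceeds $12L\lambda$ and fewer than $m$ cuts have been added, add the best cut in the bucket with the largest $\rho$. Suppose that this ends with $H$, after $j$ cuts, and that the largest value is then $\rho^*$. Put $\theta=\max\{\lambda,\rho^*/(12L)\}$, so that $H$ is $12L\theta$-flat.

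The largest $\rho$ never increases, so every added cut gained at least $\theta$. The left side of the claimed inequality is thus at most $OPT_B-j\theta-(m-j)\lambda$. If $j<m$, then $\theta=\lambda$, so the claim holds in either case. ∎

### 5.2 Summarizing a Block

A *pattern* in a block $J=(u,v]$ is a nonempty set $\pi$ of cuts strictly between $u$ and $v$. Its *head* is $(u,\min\pi]$, its *tail* is $(\max\pi,v]$, and the intervals between its consecutive cuts are its *inner buckets*. The head and the tail may belong to buckets that extend beyond $J$, so we leave their values $\mu$ and $\nu$ open. We also charge $\lambda$ for each cut. The *cost* of $\pi$ at $(\mu,\nu,\lambda)$ is
$$\sum_{t\in\text{head}}(f_t-\mu)^2+\sum_{Q\text{ inner}}SSE(Q)+\sum_{t\in\text{tail}}(f_t-\nu)^2+\lambda|\pi|.$$

The *left anchor* $I$ of $\pi$ is the longest block that starts at $u$ and lies in the head. It covers more than half of the head. The *right anchor* $I'$ is defined symmetrically in the tail. We call $\pi$ *$g$-tame* if
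$$\Big|\sum_{t\in\text{head}}(f_t-AVG(I))\Big|\le10\sqrt{g|I|}$$
and the same holds for the tail and $I'$. The *box* of the two anchors is the set of triples with
$$|\mu-AVG(I)|\le\sqrt{g/|I|},\qquad|\nu-AVG(I')|\le\sqrt{g/|I'|},\qquad0\le\lambda\le g.$$

**Lemma 7** *Let $\Pi$ be a nonempty family of $g$-tame patterns in $J$ with the same anchors and at most $\kappa$ cuts each, and let $0<\epsilon\le1$. There is a subfamily with $O((\kappa+1/\epsilon)/\sqrt\epsilon)$ cuts in total whose minimum cost is within $\epsilon\kappa g$ of that of $\Pi$ at every point of the box. If only points with $\lambda=0$ matter, $O(\kappa+1/\epsilon)$ cuts suffice.*

**Proof.** If $g=0$, the box is a point and one pattern suffices. Otherwise write
$$\mu=AVG(I)+z_1\sqrt{g/|I|},\qquad\nu=AVG(I')+z_2\sqrt{g/|I'|},\qquad\lambda=z_3g,$$
with $z\in[-1,1]^2\times[0,1]$. The cost of a pattern, divided by $g$, takes the form
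$$q(z)=c+a_1z_1^2+a_2z_2^2+b_1z_1+b_2z_2+b_3z_3.$$
Here $0\le a_1,a_2\le2$ and $0\le b_3\le\kappa$, and tameness gives $|b_1|,|b_2|\le20$.

Let $\tau=\epsilon\kappa$. Take a grid so fine that moving to the nearest grid point changes each $q$ by at most $\tau/8$. At each grid point $z$, choose a cheapest pattern, with function $q$, and form the vector
$$y=\big(5z_1-\partial_1q(z),\ \ 5z_2-\partial_2q(z),\ \ \kappa z_3-\partial_3q(z)\big).$$
It lies in $[-29,29]^2\times[-\kappa,\kappa]$. Divide this region into cells with sides $\sqrt\tau$, $\sqrt\tau$ and $\sqrt{\kappa\tau}$. Keep one chosen pattern for each cell that is hit. This keeps $O((1+1/\tau)/\sqrt\epsilon)$ patterns, which gives the stated number of cuts.

Let $(z,q,y)$ and $(z',q',y')$ fall in the same cell, and put $w=z-z'$. Since $q'(z')\le q(z')$, expanding $q'$ about $z'$ and $q$ about $z$ gives
$$\begin{aligned}q'(z)-q(z)&\le(\nabla q'(z')-\nabla q(z))\cdot w+4w_1^2+4w_2^2\\&=(y-y')\cdot w-w_1^2-w_2^2-\kappa w_3^2\\&\le\tfrac14\Big((y_1-y_1')^2+(y_2-y_2')^2+(y_3-y_3')^2/\kappa\Big)\le\tfrac34\tau.\end{aligned}$$
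Passing from grid points to arbitrary points loses a further $\tau/4$. For the last claim, omit the third coordinate. ∎

The summary has parameters $K$ and $\epsilon$. A *scale* is either zero or a power of two in $[N^{-3},24LNU^2]$. There are two variants:

- In the *rounded* variant, the *caps* are the powers of $1+1/L$ in $[1,3K]$.
- In the *exact* variant, the caps are $1,\dots,K$, and only $\lambda=0$ is considered.

Each block has a list of patterns for each scale $g$. The lists of a single entry are empty. The list of a larger block is built from the lists of its two halves, at the same scale, in three steps:

1. Form all nonempty unions of at most one pattern from each half and, optionally, the midpoint.
2. Discard the unions that are not $g$-tame.
3. For every pair of anchors and every cap $\kappa$, apply Lemma 7 to the remaining unions that have these anchors and at most $\kappa$ cuts. Keep the patterns it selects.

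**Lemma 8** *Let $g$ be a scale, let $H$ be a $g$-flat histogram with at most $K$ cuts, and let $0\le\lambda\le g$ (with $\lambda=0$ in the exact variant). Then some $A$, either empty or listed for $(0,N]$, satisfies*
$$E(A)+\lambda|A|\le E(H)+\lambda|H|+3\epsilon LKg.$$
*In the exact variant, also $|A|\le|H|$.*

**Proof.** If $H$ is empty, take $A=\emptyset$. Otherwise, for a block $J$, let $H_J$ be the set of cuts of $H$ strictly inside $J$. Let $\mu_J$ and $\nu_J$ be the averages of the buckets of $H$ that contain the first and last entries of $J$. All costs in $J$ are evaluated at $(\mu_J,\nu_J,\lambda)$.

Suppose that $H_J\ne\emptyset$. Each anchor of $H_J$ lies in a bucket of $H$, while its parent block has a cut of $H$ strictly inside. So each anchor is a piece of its bucket. By flatness, $(\mu_J,\nu_J,\lambda)$ lies in the box of these anchors.

We show by induction on the height $h$ of $J$ that, if $H_J\ne\emptyset$, the list of $J$ contains a pattern that

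- has the same anchors as $H_J$,
- has at most $(1+1/L)^h|H_J|$ cuts (at most $|H_J|$ in the exact variant), and
- costs at most $3\epsilon h|H_J|g$ more than $H_J$.

Height zero is vacuous. Let $J$ have halves $J_1,J_2$ and midpoint $c$. Let $\pi_i$ be the pattern obtained for $J_i$, or the empty set if $H_{J_i}$ is empty. Put $\pi=\pi_1\cup\pi_2\cup(H\cap\{c\})$.

*Cost.* Each $\pi_i$ describes a step function on $J_i$ that has the same first and last values as $H$ has there. If $c\notin H$, the two functions agree across $c$. Their concatenation therefore jumps only at cuts of $\pi$, starts at $\mu_J$, and ends at $\nu_J$. Replacing its values on inner buckets by averages cannot increase its squared error. Hence $\pi$ costs at most $3\epsilon(h-1)|H_J|g$ more than $H_J$.

*Anchors and tameness.* By symmetry, we treat only the head. If $H_{J_1}\neq\emptyset$, both properties are inherited from $\pi_1$. Otherwise $J_1$ is the left anchor of both $\pi$ and $H_J$. If $c\in H$, the head is $J_1$, and the sum to be bounded is zero.

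If $c\notin H$, the head is $J_1$ followed by the head of $\pi_2$. Let $I$ be the left anchor of $\pi_2$, which is also that of $H_{J_2}$. Then $I$ and $J_1$ are pieces of the same bucket of $H$, and $|I|\le|J_1|/2$. Flatness gives $|AVG(I)-AVG(J_1)|\le2\sqrt{g/|I|}$. The head of $\pi_2$ has fewer than $2|I|$ entries, so
$$\Big|\sum_{t\in\text{head}}(f_t-AVG(J_1))\Big|\le10\sqrt{g|I|}+4\sqrt{g|I|}\le10\sqrt{g|J_1|}.$$

*Selection.* Thus $\pi$ survives step 2. Let $\kappa$ be the least cap with $\kappa\ge|\pi|$. In the rounded variant, $\kappa\le(1+1/L)|\pi|\le(1+1/L)^h|H_J|\le3|H_J|$. In the exact variant, $\kappa=|\pi|\le|H_J|$. Step 3 keeps a pattern with the same anchors and at most $\kappa$ cuts that costs at most $\epsilon\kappa g\le3\epsilon|H_J|g$ more than $\pi$. This completes the induction.

For $J=(0,N]$, the cost of $H$ is $E(H)+\lambda|H|$, and the cost of any pattern $A$ is at least $E(A)+\lambda|A|$. ∎

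### 5.3 Meeting the Bucket Limit

The rounded variant does not control the number of cuts exactly. One extra bucket repairs this.

**Lemma 9** *For every set $S$ of cuts and every $K\ge1$, there are a set $X\subseteq S$ with $|X|\le K$ and a number $\lambda\in\{0\}\cup[N^{-3},NU^2]$ such that*
$$E(X)\le E(A)+\lambda(|A|-K+1)\qquad\text{for all }A\subseteq S.$$

**Proof.** If $|S|\le K$, take $X=S$ and $\lambda=0$. Otherwise consider the lower convex hull of the points $(|A|,E(A))$, for $A\subseteq S$. It is nonincreasing, and it has an edge that joins sets $A_1,A_2$ with $|A_1|\le K<|A_2|$. Let $-\lambda$ be the slope of this edge. Both sets minimize $E(A)+\lambda|A|$; call the minimum $\Lambda$.

Clearly $\lambda\le NU^2$. If $\lambda>0$, then $E(A_1\cup A_2)<E(A_1)$, so some cut of $A_2$ has $\sigma\neq0$ in its bucket of $A_1$. Its gain is at least $N^{-3}$ by Lemma 1, and at most $\lambda$ because $A_1$ is a minimizer.

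It remains to find $X$ with $K$ cuts and $E(X)+\lambda K\le\Lambda+\lambda$. If $|A_1|=K$, take $X=A_1$. Otherwise define
$$X_c=\{a\in A_2:a\le c\}\cup\{a\in A_1:a>c\}.$$
As $c$ runs from $0$ to $N$, the size of $X_c$ goes from $|A_1|$ to $|A_2|$ in steps of at most one. Take the first $c$ with $|X_c|=K$, so that $c\in A_2\setminus A_1$. Put
$$X=X_c,\qquad Y=\{a\in A_1:a<c\}\cup\{a\in A_2:a\ge c\}.$$
Together, $X$ and $Y$ have exactly the buckets of $A_1\cup\{c\}$ and $A_2$. Hence
$$E(X)+\lambda|X|+E(Y)+\lambda|Y|\le2\Lambda+\lambda.$$
Since $E(Y)+\lambda|Y|\ge\Lambda$, the claim follows. ∎

We can now state the algorithm. Put
$$K=B+\ell-1,\qquad m=\max\{1,\ell-1\},\qquad\epsilon=\frac m{72L^2K}.$$
Build the lists of each block as soon as both halves are complete, and then discard the lists of the halves. If $\ell=1$, use the exact variant, and output the histogram of least error among $\emptyset$ and the patterns listed for $(0,N]$. If $\ell\ge2$, use the rounded variant. Let $S$ be the union of the patterns listed for $(0,N]$ at all scales, and output the set $X$ of Lemma 9.

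**Theorem 3** *This deterministic algorithm solves the lossless histogram problem in polynomial time. It uses $\tilde O(B^{3/2}/\sqrt\ell)$ bits for $2\le\ell\le B$, and $\tilde O(B^2)$ bits for $\ell=1$.*

**Proof.** *Correctness.* Let $\ell\ge2$, so that $K-1=B-1+m$. Take $\lambda$ from Lemma 9, and then $\theta$ and $H$ from Lemma 6. By the ranges given in those lemmas, there is a scale $g$ with $12L\theta\le g\le24L\theta$. Then $H$ is $g$-flat and $\lambda\le g$. With $A$ from Lemma 8,
$$\begin{aligned}E(X)&\le E(A)+\lambda(|A|-K+1)\\&\le E(H)+\lambda(|H|-K+1)+72\epsilon L^2K\theta\\&\le OPT_B-m\theta+m\theta=OPT_B.\end{aligned}$$
For $\ell=1$, apply Lemmas 6 and 8 in the same way with $\lambda=0$. They give a candidate $A$ with $E(A)\le OPT_B$. In both cases the output has at most $K$ cuts, that is, at most $B+\ell$ buckets.

*Stored data.* Only $O(L)$ blocks are held at any time. For a block $(u,v]$, we store the prefix sums of $f$ at all listed cuts, at $u$ and $v$, and at the positions $u+2^i$ and $v-2^i$ between them. A block inherits these values from its halves. They determine tameness, and they determine all costs up to the common term $\sum f_t^2$.

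There are $\tilde O(1)$ scales and pairs of anchors. The rounded variant has $\tilde O(1)$ caps, so by Lemma 7 it stores $\tilde O((K+1/\epsilon)/\sqrt\epsilon)=\tilde O(B^{3/2}/\sqrt\ell)$ cuts. The exact variant has $K$ caps and stores $\tilde O(K(K+1/\epsilon))=\tilde O(B^2)$ cuts.

*Time and scratch space.* A merge involves polynomially many unions and grid points. These can be enumerated one at a time, and each cost can be evaluated exactly with $\tilde O(K)$ bits.

To find the hull edge in Lemma 9, start from $A_1=\emptyset$ and $A_2=S$. Minimize $E(A)+\lambda|A|$ for the $\lambda$ at which $A_1$ and $A_2$ tie, and stop if they are minimizers. Otherwise the minimizer has size strictly between theirs. It replaces $A_1$ if its size is at most $K$, and $A_2$ if not. Each of the at most $|S|$ rounds is a shortest path computation through $S$. It fits in $\tilde O(|S|)$ bits if we store only predecessor pointers and recompute path costs exactly when they are needed. ∎

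Storing the whole input takes $\tilde O(N)$ bits, so Theorems 1–3 give all entries of Table 1.

## 6 Concluding Remarks

For $2\le\ell\le B$, we have determined the one-pass memory needed for the guarantee of the CHUNK algorithm, up to polylogarithmic factors. The chunk size $N/\ell$ is not a real obstacle. The real obstacle is that a prefix does not know how many buckets it will receive. For $N\ge B^{3/2}$, memory close to the size of the histogram is attainable only when the number of extra buckets is itself close to $B$.

Three matters remain open. For $\ell=1$, the exponent of $B$ lies between $3/2$ and $2$; our rounded variant needs one extra bucket for Lemma 6 and another for Lemma 9. The logarithmic factors in Theorem 3 are large, and we make no claim that the algorithm is practical. Finally, both proofs use the quadratic form of the SSE, and other error metrics may have different trade-offs.
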